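# Offline Preference-Based Reinforcement Learning Beyond Worst-Case Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline preference-based reinforcement learning (PbRL) with general function approximation under the Bradley–Terry–Luce model. For trajectory rewards in $[0,R]$, the guarantee of Zhan et al. (2024) needs a number of samples proportional to $\kappa^2\asymp e^{2R}$. We keep their confidence set and change the planning step, scoring a policy by the worst-case win rate of its expected reward against the logged trajectories. This replaces $\kappa^2$ by a single-policy curvature coefficient that never exceeds $\kappa$. The coefficient is at most $4Ce^D$ when the data cover the target policy with density ratio $C$ and the target's own returns lie in an interval of length $D$. For $D=O(1)$ and classes of $2^k$ rewards, we show that the minimax sample complexity at accuracy $\varepsilon$ is

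$$\Theta\Big(C\min\{C,\kappa\}\,k\,\Big(\frac1{\varepsilon^2}+\frac{\log_+(\kappa/C)}{\varepsilon}\Big)\Big),$$

which is at most linear in $R$. We also show that exponential dependence on $D$ is necessary, and we extend the guarantee to unknown transitions. For deterministic transitions, we obtain polynomial dependence on $R$ for every covered target.

## 1 Introduction

In PbRL, an agent learns from comparisons between trajectories and never observes a numerical reward (Christiano et al., 2017; Ouyang et al., 2022). Comparisons are usually modeled by a sigmoid of the reward difference. Because the sigmoid saturates, comparing a good trajectory with a very poor one reveals little about the size of the gap. Analyses account for this through the inverse $\kappa$ of the smallest slope of the sigmoid, which is exponential in the reward range $R$.

This paper concerns the offline problem. The main theorem of Zhan et al. (2024) gives sample complexity $O(C\kappa^2\zeta/\varepsilon^2)$, where $C$ is the per-trajectory concentrability of the target policy and $\zeta$ is the complexity of the reward class. An online learner can avoid the exponential factor by requesting comparisons against increasingly strong opponents (Chen et al., 2025). An offline learner cannot choose its comparisons.

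However, a dataset that covers the target already contains comparisons between trajectories of the target's quality. They make up about a $1/C^2$ fraction of it, or more. We show how to benefit from them without knowing which ones they are. Our contributions are as follows.

- We give an algorithm whose guarantee replaces $\kappa^2$ by a curvature coefficient of the target policy (Theorem 1). It does not need to know the data distribution, the target, or any coverage coefficient. On some instances it needs $O(R)$ samples while the algorithm of Zhan et al., with its recommended reference, needs $\Omega(e^R)$.
- For targets whose returns vary by $O(1)$, we prove a lower bound that matches in coverage, reward range, class size and accuracy simultaneously (Theorem 2). We also show that exponential dependence on the variation of the target's return cannot be removed.
- We extend the guarantee to unknown transitions and to targets whose returns are only concentrated with high probability (Theorem 3).
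- For deterministic transitions, which include language generation, we remove the condition on the target's returns (Theorem 4). When the two compared trajectories share a prompt, the rate is again minimax optimal.

To our knowledge, these are the first offline guarantees for expected reward, under general function approximation and single-policy coverage, that are polynomial in $R$.

## 2 Related Work

**Preference-based reinforcement learning.** The closest work is Zhan et al. (2024), which extends the linear theory of Zhu et al. (2023). We use its setting and its confidence set. For comparisons that share a prompt, Huang et al. (2025) obtain single-policy guarantees through $\chi^2$ regularization, with a factor $e^{2R}$ in the suboptimality. Ren and Xie (2026) work with per-step concentrability for additive rewards and Markov data. Their bound retains constants of the comparison model over the whole return range. That improvement concerns coverage and is complementary to ours.

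The use of local curvature in place of $\kappa$ is familiar from logistic bandits (Faury et al., 2020; Abeille et al., 2021). Chen et al. (2025), Ben Yahmed et al. (2026) and Zhang et al. (2026) address saturation in online alignment and dueling bandits. Passing from $\kappa^2$ to $\kappa$ by using Hellinger distance in place of total variation is a standard device (compare Foster and Krishnamurthy, 2021). Our contribution is to go below $\kappa$ with fixed data.

Win rates against a reference policy appear as objectives in Azar et al. (2024) and Chen et al. (2025). There the expectation over the policy is outside the sigmoid. We put it inside, which preserves the ordering of policies by expected reward.

**Offline RL.** Pessimism is the standard route to single-policy guarantees (Rashidinejad et al., 2021; Uehara and Sun, 2022), and we follow it in Sections 4 and 5. The policy in Section 6 is a quantilizer (Taylor, 2016). Sriraman and Block (2026) analyze this rule and Best-of-$N$ for an ordinal win-rate objective, given a bound on the ranking error. Our result for it concerns expected reward learned from noisy comparisons.

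## 3 Preliminaries

**Markov decision processes.** Consider an episodic MDP with horizon $H$ and dynamics $P^\star$, which include the initial distribution. The state and action spaces are finite, and no bound depends on their sizes. Let $\mathcal T$ be the set of trajectories and $r^\star:\mathcal T\to[0,R]$ the unknown reward, with $R\ge1$. Policies may depend on the history.

Let $d^\pi$ be the trajectory distribution of $\pi$ under $P^\star$, and let $J(\pi;r,P)$ be its value under reward $r$ and dynamics $P$. We omit $r$ or $P$ when it is the true one. We write $\|f\|_\nu=(\mathbb E_\nu f^2)^{1/2}$ and $\log_+x=\max\{\log x,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Offline preference-based reinforcement learning.** The data are $N$ i.i.d. triples $(\tau^{n,0},\tau^{n,1},o^n)$ with $(\tau^{n,0},\tau^{n,1})\sim\mu_0\otimes\mu_1$. The goal is to make $J(\pi_{\rm tar})-J(\widehat\pi)$ small for a target policy $\pi_{\rm tar}$.

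**Assumption 1 (Preference model).** Labels are drawn from $P_{r^\star}$, where $P_r(o=1\mid\tau^0,\tau^1)=\sigma(r(\tau^1)-r(\tau^0))$ and $\sigma(z)=1/(1+e^{-z})$.

Remark 1 treats other links. We set $\kappa=1/\sigma'(R)=2+e^R+e^{-R}$.

A distribution $p$ on $\mathcal T$ is *$(C_0,C_1)$-covered* if $p\le C_0\mu_0$ and $p\le C_1\mu_1$. The value $C_1=\infty$ imposes no condition on $\mu_1$. If $\mu_0=\mu_1$, one can take $C_1=C_0$. The *spread* of $p$ is the difference between the largest and smallest values of $r^\star$ on its support. We apply both terms to a policy through $d^\pi$.

**General function approximation.** The learner has a closed class $\mathcal G$ of reward functions.

**Assumption 2 (Realizability and boundedness).** We have $r^\star\in\mathcal G\subseteq[0,R]^{\mathcal T}$.

Both assumptions hold throughout. Let $\mathcal N$ be the $1/N$-bracketing number of $\{P_r:r\in\mathcal G\}$. This is the least number of pairs of functions $l\le u$ such that $\|(u-l)(\cdot\mid\tau^0,\tau^1)\|_1\le1/N$ everywhere and each $P_r$ lies between the members of some pair. In particular, $\mathcal N\le|\mathcal G|$. For a failure probability $\delta\in(0,1)$, put

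$$\zeta=\log(4e\mathcal N/\delta).$$

We measure errors by the Fisher–Rao distance between label distributions. Define

$$\phi(z)=2\arcsin\sqrt{\sigma(z)},\qquad \varrho(z,z')=|\phi(z)-\phi(z')|,$$

$$\ell_r(\tau,\tau')=\varrho\big(r^\star(\tau)-r^\star(\tau'),\ r(\tau)-r(\tau')\big).$$

The function $\ell_r$ is symmetric. Up to constant factors, it is the Hellinger distance between $P_r$ and $P_{r^\star}$ (Lemma 1).

## 4 Trajectory Comparisons with Known Transition

### 4.1 Algorithm

Let $\widehat\mu_1$ be the empirical distribution of $\tau^{1,1},\dots,\tau^{N,1}$, and define

$$\widehat W_r(t)=\mathbb E_{\tau'\sim\widehat\mu_1}\,\sigma(t-r(\tau')).$$

Under the model $r$, this is the probability that a hypothetical trajectory of reward $t$ beats a random logged trajectory.

> **Algorithm 1. PROWL: Pessimistic Rating Optimization With Likelihood**
>
> 1. **Input:** the dataset, the class $\mathcal G$, the slack $\zeta$, and the dynamics $P^\star$.
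> 2. **MLE:** find $\widehat r\in\mathcal G$ maximizing $\mathcal L(r)=\sum_n\log P_r(o^n\mid\tau^{n,0},\tau^{n,1})$.
> 3. **Confidence set:** let $\mathcal R=\{r\in\mathcal G:\mathcal L(r)\ge\mathcal L(\widehat r)-\zeta\}$.
> 4. **Planning:** return $\widehat\pi\in\arg\max_\pi\min_{r\in\mathcal R}\widehat W_r\big(J(\pi;r)\big)$.

Lines 2 and 3 are those of FREEHAND, the algorithm of Zhan et al. (2024). With its recommended reference $\mu_1$, FREEHAND scores a policy by $J(\pi;r)-\mathbb E_{\mu_1}r$. That score depends on the distance to every logged trajectory, including distances that are exponentially hard to estimate.

In Line 4, logged trajectories far from the policy's value have little influence. Since $\widehat W_{r^\star}$ is strictly increasing, the true score still ranks policies by expected reward. As with FREEHAND, we do not claim that this planning step is computationally efficient.

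### 4.2 Analysis

The guarantee involves two coefficients of a trajectory distribution $p$.

**Definition 1 (Concentrability).** Let $C(p)$ be the least $C\ge1$ such that

$$\|\ell_r\|^2_{p\otimes\mu_1}\le C\|\ell_r\|^2_{\mu_0\otimes\mu_1}\qquad\text{for all }r\in\mathcal G.$$

**Definition 2 (Single-policy curvature).** Let

$$\omega_p(\tau')=\min_{\tau\in\operatorname{supp}p}\sigma'\big(r^\star(\tau)-r^\star(\tau')\big),\qquad \kappa(p)=\frac1{\mathbb E_{\mu_1}\omega_p}.$$

The minimum runs only over the target's trajectories, and the slope is averaged before it is inverted. A small amount of comparable data is therefore enough to control $\kappa(p)$.

**Proposition 1.** *If $p$ is $(C_0,C_1)$-covered and has spread at most $D$, then $C(p)\le C_0$ and $\kappa(p)\le\min\{\kappa,4C_1e^D\}$.*

*Proof.* The first claim is a change of measure. For the second, $\omega_p\ge1/\kappa$ everywhere. Also $\omega_p\ge\sigma'(D)\ge e^{-D}/4$ on the support of $p$, which has $\mu_1$-mass at least $1/C_1$. ∎

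For $C\ge1$ and $0<K\le\kappa$, write

$$\operatorname{err}(C,K)=\sqrt{\frac{CK\zeta}{N}}+\frac{CK\zeta}{N}\log\frac\kappa K.$$

**Theorem 1.** *There is a universal constant $c$ with the following property. Fix any target $\pi_{\rm tar}$, any $C\ge C(d^{\pi_{\rm tar}})$ and any $K\in[\kappa(d^{\pi_{\rm tar}}),\kappa]$. If $c\operatorname{err}(C,K)\le1/2$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

$$J(\pi_{\rm tar})-J(\widehat\pi)\le c\operatorname{err}(C,K).$$

The proof is in Appendix B. Suppose the target is $(C_0,C_1)$-covered with spread at most $D$. By Proposition 1, either of the following sample sizes gives accuracy $\varepsilon\le1/2$:

$$N\gtrsim\frac{C_0\kappa\zeta}{\varepsilon^2}\qquad\text{or}\qquad N\gtrsim C_0C_1e^D\zeta\Big(\frac1{\varepsilon^2}+\frac R\varepsilon\Big).\tag{1}$$

The first needs no condition on $C_1$ or $D$. In the second, the $\varepsilon^{-2}$ term does not involve $R$. For example, $D=0$ for an optimal policy in a deterministic MDP with a fixed initial state.

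**Comparison with Zhan et al. (2024).** Let $C_r$ be their concentrability coefficient with reference $\mu_1$. It is the least nonnegative number such that every $g=r^\star-r$ with $r\in\mathcal G$ satisfies

$$\mathbb E_{d^{\pi_{\rm tar}}}g-\mathbb E_{\mu_1}g\le C_r\,\|g(\tau^0)-g(\tau^1)\|_{\mu_0\otimes\mu_1}.$$

Their Theorem 1 bounds the suboptimality of FREEHAND by $O(C_r\kappa\sqrt{\zeta/N})$. Since $C_r\le\sqrt{C_0}$, this gives the sample complexity $C_0\kappa^2\zeta/\varepsilon^2$, which (1) always improves by a factor of order at least $\kappa$.

For structured classes, $C_r$ can be much smaller than $\sqrt{C_0}$. Algorithm 1 also benefits from this.

**Proposition 2.** *For every $N$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$J(\pi_{\rm tar})-J(\widehat\pi)\lesssim(C_r\sqrt\kappa+\kappa)\sqrt{\zeta/N}.$$

Thus their bound is recovered or improved whenever $C_r\ge1$. For $C_r<1$, theirs can be smaller. The exponential gain in (1), on the other hand, cannot be obtained by reanalyzing FREEHAND with this reference.

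**Proposition 3.** *For every $R\ge4$ there is an instance with $|\mathcal G|=2$ and $\mu_0=\mu_1$ whose optimal policy is $(2,2)$-covered and has spread zero, such that the following holds. FREEHAND with reference $\mu_1$ and any slack $\zeta'>0$ has suboptimality $1$ with probability at least $0.98$ whenever $N\le\min\{1,\zeta'\}e^{R-4}$.*

On this instance, Algorithm 1 reaches accuracy $1/2$ with $O(R\log(2/\delta))$ samples.

**Remark 1 (Other links).** Suppose the labels follow a continuously differentiable increasing link $\Phi$. Use $\Phi$ in the likelihood and apply Line 4 to the rescaled rewards $\lambda r$, where $\lambda>0$. Choose $\gamma\ge1$ such that

$$\lambda^2\sigma'(\lambda z)\Phi(z)(1-\Phi(z))\le\gamma\,\Phi'(z)^2\qquad\text{for }|z|\le R.$$

Lemmas 3 and 4 below hold unchanged with $\phi_\Phi=2\arcsin\sqrt\Phi$ in place of $\phi$. Comparing derivatives gives $\varrho(\lambda z,\lambda z')^2\le\gamma|\phi_\Phi(z)-\phi_\Phi(z')|^2$. Hence Theorem 1 holds for the rescaled rewards, with $C=C_0$ and with $\gamma\zeta$ in place of $\zeta$ in the rate. If $\kappa_\Phi=1/\min_{|z|\le R}\Phi'(z)$, the choice $\lambda=1/R$, $\gamma=\kappa_\Phi^2/R^2$ recovers the earlier rate $\kappa_\Phi\sqrt{C_0\zeta/N}$.

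### 4.3 Discussion of the Curvature Coefficient

The second bound in (1) contains two coverage factors and a term linear in $R$. The next theorem shows that all of these are needed.

**Theorem 2.** *Let $R\ge1$, $k\in\mathbb N$, $4\le C_0\le C_1\le\infty$, $K=\min\{C_1,\kappa\}$ and $N\ge C_0Kk$. There are an MDP with $H=1$, distributions $\mu_0,\mu_1$, and a class of $2^k$ rewards with two properties.*

1. *Each reward in the class has an optimal policy $\pi^\star$ that is $(C_0,C_1)$-covered and has spread zero.*
2. *For every learner, even one that knows $P^\star,\mu_0,\mu_1$, there is a reward in the class under which, with probability at least $1/7$,*

$$J(\pi^\star)-J(\widehat\pi)\gtrsim\sqrt{\frac{C_0Kk}{N}}+\frac{C_0Kk}{N}\log\frac\kappa K.$$

*If $C_0=C_1$, then $\mu_0=\mu_1$. The bound also holds when each compared pair shares its initial state.*

Having fewer than $C_0Kk$ samples cannot help a learner. Theorems 1 and 2 therefore give the minimax sample complexity stated in the abstract, for $C\ge4$, a fixed $\delta<1/7$, and $\varepsilon$ below a universal constant. The cost of coverage is quadratic until $C$ reaches $\kappa$ and linear afterwards. Taking $C_1=\infty$ shows that the first bound in (1) is optimal when only $\mu_0$ is assumed to cover the target.

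It remains to explain the factor $e^D$. Choosing between two lotteries can require knowing the size of the gap between their outcomes.

**Proposition 4.** *For $4\le D\le R$ there is an MDP with $H=2$, $\mu_0=\mu_1$ and two candidate rewards, each having a $(2,2)$-covered optimal policy of spread at most $D$, such that the following holds. If $N\le e^{D-3}/2$, every learner has suboptimality above $1/(4D)$ with probability at least $1/4$ under one of the two rewards.*

So exponential dependence on $D$ is unavoidable. For large $D$, we do not claim that the full product $C_0C_1e^D\zeta$ is optimal. Propositions 3 and 4 and Theorem 2 are proved in Appendix C.

## 5 Trajectory Comparisons with Unknown Transition

Let $\mathcal P$ be a set of candidate dynamics, possibly built from the same data. We replace Line 4 by

$$\widehat\pi\in\arg\max_\pi\ \inf_{r\in\mathcal R,\,P\in\mathcal P}\widehat W_r\big(J(\pi;r,P)\big).\tag{2}$$

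The next theorem also allows the coefficients to be evaluated at an approximation $p$ of the target's distribution.

**Theorem 3.** *Fix a target $\pi_{\rm tar}$, a distribution $p$ on $\mathcal T$, $C\ge C(p)$ and $K\in[\kappa(p),\kappa]$. Put*

$$\xi=\max\Big\{0,\ \sup_{r\in\mathcal G,\,P\in\mathcal P}\big(\mathbb E_pr-J(\pi_{\rm tar};r,P)\big)\Big\}.$$

*With probability at least $1-\delta$, the following holds. If $P^\star\in\mathcal P$ and $c\operatorname{err}(C,K)+\xi\le1/2$, then the policy (2) satisfies*

$$\mathbb E_pr^\star-J(\widehat\pi)\le c\operatorname{err}(C,K)+\xi.$$

The transition error enters with coefficient one. For example, take $p=d^{\pi_{\rm tar}}$, and let $\mathcal P$ be the product of the per-step likelihood confidence sets of Zhan et al. (2024). For realizable transition classes, Lemmas 3 and 4 of their arXiv version state that, with probability at least $1-\delta/2$,

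$$P^\star\in\mathcal P\qquad\text{and}\qquad\xi\lesssim HR\,C_P\sqrt{\log(H\mathcal N_P/\delta)/N}.$$

Here $C_P$ is their transition concentrability coefficient and $\mathcal N_P$ is the largest $1/N$-bracketing number of the transition classes. We thus keep their transition term and improve their reward term as in Section 4.

**Remark 2 (Concentrated returns).** Suppose the target is $(C_0,C_1)$-covered and its return is sub-Gaussian with variance proxy $V$. Let $p$ be its distribution conditioned on

$$|r^\star(\tau)-J(\pi_{\rm tar})|\le u:=\sqrt{2V\log(8R/\varepsilon)}.$$

This discards mass at most $\varepsilon/(4R)$, which adds at most $\varepsilon/2$ to the suboptimality bound from Theorem 3. Proposition 1 gives $C(p)\le2C_0$ and $\kappa(p)\le8C_1e^{2u}$. When $R=H$ and $V=O(H)$, the factor $\kappa^2\asymp e^{2H}$ becomes $C_1\exp(O(\sqrt{H\log(H/\varepsilon)}))$.

## 6 Comparisons with Deterministic Transition

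The obstruction in Proposition 4 comes from random transitions. We now show that it disappears without them.

**Setting.** The initial state $s$, such as a prompt, is random, and all later transitions are known and deterministic. A policy can then realize any distribution over the trajectories available from $s$. Both trajectories in a pair are generated by a known behavior policy with trajectory distribution $\mu$. We consider two sampling models:

- *Shared prompts:* draw $s$, then draw two trajectories independently from $\mu(\cdot\mid s)$.
- *Independent prompts:* draw the pair from $\mu\otimes\mu$, as in Section 3.

### 6.1 Algorithm

> **Algorithm 2. Quantilized MLE**
>
> 1. **Input:** the dataset, the class $\mathcal G$, the behavior policy, and $C\ge1$.
> 2. **MLE:** compute $\widehat r$ as in Algorithm 1.
> 3. **Planning:** at $s$, use a distribution $q$ that maximizes $\mathbb E_q\widehat r$ subject to $q\le2C\mu(\cdot\mid s)$.

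In words, the policy samples from the best $1/(2C)$ fraction of the behavior policy, as ranked by $\widehat r$.

### 6.2 Analysis

**Theorem 4.** *For every $N$, with probability at least $1-\delta$, Algorithm 2 satisfies the following for all targets with $d^{\pi_{\rm tar}}\le C\mu$.*

1. *With shared prompts, $J(\pi_{\rm tar})-J(\widehat\pi)\lesssim\operatorname{err}(C,\min\{C,\kappa\})$.*
2. *With independent prompts, $J(\pi_{\rm tar})-J(\widehat\pi)\lesssim R^{3/2}C\sqrt{\zeta/N}$.*

The proof is in Appendix D. Neither part restricts the spread, and the first is minimax optimal by Theorem 2.

**Comparison with Huang et al. (2025).** Their Theorem 3.1 gives suboptimality $O(V_{\max}e^{2R}\sqrt{\bar C\log(|\Pi|/\delta)/N})$. Here $\Pi$ is a policy class, $V_{\max}\ge R$, and $\bar C=\mathbb E_{d^{\pi_{\rm tar}}}[d^{\pi_{\rm tar}}/\mu]$ is an average density ratio.

Theorem 4 also applies under this weaker coverage condition. Replace each target trajectory whose ratio exceeds $M=2R\bar C/\varepsilon$ by a fresh draw from $\mu(\cdot\mid s)$. The new target has ratio at most $M+1$, and by Markov's inequality it loses at most $\varepsilon/2$ in value. With shared prompts,

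$$N\gtrsim\bar C^2R^2\zeta\,(\varepsilon^{-4}+R\varepsilon^{-3})$$

samples therefore suffice. This is polynomial in $R$, at the cost of worse powers of $\bar C$ and $1/\varepsilon$, which we do not claim are optimal.

## 7 Conclusions

Pessimism makes coverage a property of one target policy. We have shown that, with a suitable objective, it does the same for the curvature of the link. This determines the minimax sample complexity for targets with bounded spread, and for deterministic transitions with shared prompts. The exact joint dependence on large spread, coverage and class size remains open.

## Appendix A. Properties of the Link Function

**Lemma 1.** *For real $z,z',u$, write $\varrho=\varrho(z,z')$.*

*(a) $\frac14e^{-|z|}\le\sigma'(z)\le e^{-|z|}$ and $\sigma'(z+u)\le e^{|u|}\sigma'(z)$. Also $\varrho(z+u,z'+u)\le e^{|u|/2}\varrho$.*

*(b) $\varrho\ge\frac34\sqrt{\sigma'(z)}\min\{|z-z'|,1\}$.*

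*(c) $|\sigma(z)-\sigma(z')|\le\sqrt{\sigma'(z)}\,\varrho+\varrho^2/4$.*

*(d) If $z,z'\in[-R,R]$, then $|z-z'|\le\min\{\sqrt\kappa\,\varrho,\ 4\log(1+\sqrt\kappa\,\varrho)\}$.*

*(e) Let $\operatorname{Hel}^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2$. For the Bernoulli distributions with means $\sigma(z)$ and $\sigma(z')$, we have $\varrho^2/10\le\operatorname{Hel}^2\le\varrho^2/8$. Moreover, $\varrho^2\le10$.*

*Proof.* We have $\sigma'(z)=1/(2+e^z+e^{-z})$, $|(\log\sigma')'|\le1$ and $\phi'=\sqrt{\sigma'}$. These give (a). They also give

$$\varrho\ge2\sqrt{\sigma'(z)}\,(1-e^{-|z-z'|/2}),$$

and (b) follows from concavity and $2(1-e^{-1/2})>3/4$.

For (c), write $\sigma=(1-\cos\phi)/2$. As a function of $\phi$, this has first derivative $\sqrt{\sigma(1-\sigma)}=\sqrt{\sigma'}$ and second derivative at most $1/2$ in absolute value. Apply Taylor's theorem.

The first bound in (d) holds because $\phi'\ge\kappa^{-1/2}$ on $[-R,R]$. For the second, let $w=|z-z'|$. The interval between $z$ and $z'$ contains a subinterval of length $w/2$ on one side of zero. Hence

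$$\varrho\ge\int_{R-w/2}^R\tfrac12e^{-t/2}\,dt=e^{-R/2}(e^{w/4}-1),$$

and we use $e^R\le\kappa$.

For (e), the range of $\phi$ has length less than $\sqrt{10}$. Since $(\sqrt\sigma,\sqrt{1-\sigma})=(\sin(\phi/2),\cos(\phi/2))$, we have $\operatorname{Hel}^2=1-\cos(\varrho/2)$. This lies between $\varrho^2/10$ and $\varrho^2/8$ when $\varrho^2\le10$. ∎

**Lemma 2.** *Let $r\in\mathcal G$, $g=r^\star-r$, $K>0$ and $L=\log_+(\kappa/K)$. For a distribution $\nu$ on $\mathcal T$, put $h(\tau)=\|\ell_r(\tau,\cdot)\|_\nu$. Then for all $\tau,\tilde\tau$,*

$$|g(\tau)-g(\tilde\tau)|\le4L+4\sqrt K\,\big(h(\tau)+h(\tilde\tau)\big).$$

*Proof.* The two arguments of $\varrho$ in $\ell_r(\tau,\tau')$ differ by $g(\tau)-g(\tau')$. Lemma 1(d) and Jensen's inequality give

$$|g(\tau)-\mathbb E_\nu g|\le4\log(1+\sqrt\kappa\,h(\tau))\le2L+4\sqrt K\,h(\tau).$$

The last step uses $1+\sqrt\kappa\,h\le e^{L/2}(1+\sqrt K\,h)$. Add the same bound for $\tilde\tau$. ∎

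## Appendix B. Proofs of Theorems 1 and 3

Theorem 1 is the case $p=d^{\pi_{\rm tar}}$, $\mathcal P=\{P^\star\}$ of Theorem 3. We prove Theorem 3 in three steps and give the proofs of the lemmas afterwards. Constants are not optimized.

**Step 1: MLE guarantee.** The first lemma is the usual likelihood bound (van de Geer, 2000; Zhan et al., 2024), kept in Hellinger form.

**Lemma 3.** *Suppose the trajectory pairs are i.i.d. from any distribution $Q$. With probability at least $1-\delta/2$, we have $r^\star\in\mathcal R$, and $\|\ell_r\|_Q^2\le40\zeta/N$ for all $r\in\mathcal R$.*

The second transfers this bound to the empirical reference.

**Lemma 4.** *Fix $p$ and $C\ge C(p)$. With probability at least $1-\delta/4$, every $r\in\mathcal G$ with $\|\ell_r\|^2_{\mu_0\otimes\mu_1}\le40\zeta/N$ satisfies $\|\ell_r\|^2_{p\otimes\widehat\mu_1}\le200C\zeta/N$.*

We may assume $c\operatorname{err}(C,K)\le1/2$, which implies $N\ge2K\zeta$. The variable $4\omega_p$ lies in $[0,1]$ and has $\mu_1$-mean at least $4/K$. By the multiplicative Chernoff bound,

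$$\mathbb E_{\widehat\mu_1}\omega_p\ge\frac1{2K}\tag{3}$$

fails with probability at most $e^{-N/(2K)}\le\delta/4$. So (3) and the conclusions of Lemmas 3 and 4 hold together with probability at least $1-\delta$.

**Step 2: Stability of the score.** The following deterministic lemma is the core of the argument.

**Lemma 5.** *Let $p,\nu$ be distributions on $\mathcal T$, and let $r\in\mathcal G$, $K,X>0$ and $\xi\ge0$. Suppose that*

$$\mathbb E_\nu\omega_p\ge1/K,\qquad K\|\ell_r\|^2_{p\otimes\nu}\le X.$$

*Put $L=\log_+(\kappa/K)$, $B=24\sqrt X+64LX+\xi$ and $W_r(t)=\mathbb E_{\tau'\sim\nu}\,\sigma(t-r(\tau'))$. If $B\le1/2$, then*

$$W_r(\mathbb E_pr-\xi)\ge W_{r^\star}(\mathbb E_pr^\star-B).$$

**Step 3: Pessimism.** On the event of Step 1, Lemma 5 applies to every $r\in\mathcal R$ with $\nu=\widehat\mu_1$, with $2K$ in place of $K$, and with $X=400CK\zeta/N$. For $c=25600$ we have $B\le c\operatorname{err}(C,K)+\xi\le1/2$. Therefore

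$$\begin{aligned}
\widehat W_{r^\star}(J(\widehat\pi))
&\ge\inf_{r\in\mathcal R,\,P\in\mathcal P}\widehat W_r(J(\widehat\pi;r,P))\\
&\ge\inf_{r\in\mathcal R,\,P\in\mathcal P}\widehat W_r(J(\pi_{\rm tar};r,P))\\
&\ge\inf_{r\in\mathcal R}\widehat W_r(\mathbb E_pr-\xi)\\
&\ge\widehat W_{r^\star}(\mathbb E_pr^\star-B).
\end{aligned}$$

The four steps use, in order, $(r^\star,P^\star)\in\mathcal R\times\mathcal P$, the definition of $\widehat\pi$, the definition of $\xi$, and Lemma 5. Since $\widehat W_{r^\star}$ is strictly increasing, $J(\widehat\pi)\ge\mathbb E_pr^\star-B$. ∎

### B.1 Proof of Lemma 3

Let $u_1,\dots,u_{\mathcal N}$ be the upper functions of a minimal bracketing. Each bracket contains some $P_r$, so $u_j>0$ and $\sum_ou_j(o\mid\cdot)\le1+1/N$. Define

$$\Lambda_j=\prod_{n=1}^N\frac{u_j(o^n\mid\tau^{n,0},\tau^{n,1})}{P_{r^\star}(o^n\mid\tau^{n,0},\tau^{n,1})},\qquad A_j=\mathbb E_Q\sum_o\sqrt{u_j(o\mid\cdot)P_{r^\star}(o\mid\cdot)}.$$

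Then $\mathbb E\Lambda_j\le e$ and $\mathbb E\sqrt{\Lambda_j}=A_j^N$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\Lambda_j\le e^\zeta\quad\text{and}\quad\sqrt{\Lambda_j}\le e^\zeta A_j^N\qquad\text{for all }j.$$

The first inequality gives $\mathcal L(\widehat r)-\mathcal L(r^\star)\le\zeta$, so $r^\star\in\mathcal R$.

Now let $r\in\mathcal R$ lie in bracket $j$. Since $\mathcal L(r)\ge\mathcal L(r^\star)-\zeta$, we have $\Lambda_j\ge e^{-\zeta}$. The second inequality then gives $1-A_j\le-\log A_j\le3\zeta/(2N)$. Hence

$$\mathbb E_Q\|\sqrt{u_j}-\sqrt{P_{r^\star}}\|_2^2\le2+\frac1N-2A_j\le\frac{3\zeta+1}N.$$

Also $\|\sqrt{u_j}-\sqrt{P_r}\|_2^2\le\|u_j-P_r\|_1\le1/N$. As $\zeta\ge2$, we obtain

$$\mathbb E_Q\operatorname{Hel}^2(P_r,P_{r^\star})\le\frac{3\zeta+2}N\le\frac{4\zeta}N.$$

Lemma 1(e) finishes the proof. ∎

### B.2 Proof of Lemma 4

Choose a reward $r_j\in\mathcal G$ from each bracket. If $r$ lies in bracket $j$, then $\operatorname{Hel}^2(P_r,P_{r_j})\le\frac12\|P_r-P_{r_j}\|_1\le1/(2N)$. By Lemma 1(e) and the triangle inequality, $|\ell_r-\ell_{r_j}|\le\sqrt{5/N}$ everywhere.

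For fixed $j$, the variables $Z_n=\mathbb E_{\tau\sim p}\,\ell_{r_j}(\tau,\tau^{n,1})^2$ are i.i.d. in $[0,10]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{Z_n/10}\le e^{\mathbb EZ_n/5}$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,

$$\|\ell_{r_j}\|^2_{p\otimes\widehat\mu_1}\le2\|\ell_{r_j}\|^2_{p\otimes\mu_1}+10\zeta/N\qquad\text{for all }j.$$

Put $b=\sqrt{C\zeta/N}$, so that $\sqrt{5/N}\le1.6b$. For $r$ as in the lemma and lying in bracket $j$, Definition 1 gives $\|\ell_{r_j}\|_{p\otimes\mu_1}\le(\sqrt{40}+1.6)b\le8b$. Consequently,

$$\|\ell_r\|_{p\otimes\widehat\mu_1}\le(\sqrt{138}+1.6)b\le\sqrt{200}\,b.\qquad∎$$

### B.3 Proof of Lemma 5

Write $g=r^\star-r$, $v=\mathbb E_pr^\star$ and $y(\tau)=\sqrt K\,\|\ell_r(\tau,\cdot)\|_\nu$. By assumption, $\mathbb E_py^2\le X$.

*Choosing an anchor.* Consider the smallest interval containing the values of $r^\star$ on $\operatorname{supp}p$. Let $m$ be the distance from $v$ to its nearer endpoint. The distance from $r^\star(\tau)$ to that endpoint has mean $m$ under $p$, so it is at most $2m$ with probability at least $1/2$. Also $y\le2\sqrt X$ with probability at least $3/4$. Some $\tau_0\in\operatorname{supp}p$ therefore satisfies

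$$|r^\star(\tau_0)-v|\le m,\qquad y(\tau_0)\le2\sqrt X.\tag{4}$$

For any $\tau'$, one endpoint of the interval is at distance at least $m+|v-r^\star(\tau')|$ from $r^\star(\tau')$. Lemma 1(a) gives $\omega_p(\tau')\le4e^{-m}\sigma'(v-r^\star(\tau'))$. Averaging over $\nu$ yields

$$e^m/K\le4W'_{r^\star}(v).\tag{5}$$

*The reward error is nearly constant under $p$.* Fix $\tau\in\operatorname{supp}p$ and put $Y(\tau)=y(\tau)+y(\tau_0)$. By Lemma 1(b) and subadditivity of $x\mapsto\min\{|x|,1\}$, every $\tau'$ satisfies

$$\tfrac34\sqrt{\omega_p(\tau')}\,\min\{|g(\tau)-g(\tau_0)|,1\}\le\ell_r(\tau,\tau')+\ell_r(\tau_0,\tau').$$

Taking $L_2(\nu)$ norms gives $\min\{|g(\tau)-g(\tau_0)|,1\}\le\frac43Y(\tau)$.

If $Y(\tau)<3/4$, it follows that $|g(\tau)-g(\tau_0)|\le\frac43Y(\tau)$. If $Y(\tau)\ge3/4$, we use Lemma 2, which gives the bound $4L+4Y(\tau)$. In both cases,

$$|g(\tau)-g(\tau_0)|\le4Y(\tau)+\tfrac{64}9L\,Y(\tau)^2.$$

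Since $\|Y\|_p\le3\sqrt X$, we conclude that

$$\mathbb E_pg-g(\tau_0)\le12\sqrt X+64LX.\tag{6}$$

*Comparing the scores.* Put $u=12\sqrt X$, $t=v-B+u$ and $I=W'_{r^\star}(t)$. Then $|t-v|\le1/2$, so $W'_{r^\star}(v)\le e^{1/2}I$ by Lemma 1(a). By (6),

$$\mathbb E_pr-\xi\ge t-g(\tau_0).\tag{7}$$

Define

$$\psi(\tau')=\varrho\big(t-r^\star(\tau'),\ t-g(\tau_0)-r(\tau')\big).$$

These two arguments are the arguments in $\ell_r(\tau_0,\tau')$, both shifted by $t-r^\star(\tau_0)$. By (4), the shift has absolute value at most $m+1/2$. Lemma 1(a), (4) and (5) give

$$\mathbb E_\nu\psi^2\le e^{m+1/2}\,\frac{4X}K\le16eXI.$$

By Lemma 1(c) and the Cauchy–Schwarz inequality,

$$W_{r^\star}(t)-W_r(t-g(\tau_0))\le I\big(4\sqrt{eX}+4eX\big)\le8I\sqrt X,$$

where we used $\sqrt X\le1/48$. On the other hand, Lemma 1(a) and $u\le1/4$ give

$$W_{r^\star}(t)-W_{r^\star}(t-u)\ge I(1-e^{-u})\ge\tfrac34Iu=9I\sqrt X.$$

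Thus $W_r(t-g(\tau_0))\ge W_{r^\star}(t-u)=W_{r^\star}(v-B)$. The lemma follows from (7) and monotonicity of $W_r$. ∎

### B.4 Proof of Proposition 2

Work on the events of Lemma 3 and of Lemma 4 with $p=\mu_0$ and $C=1$. Let $r\in\mathcal R$ minimize $\widehat W_r(J(\pi_{\rm tar};r))$. Put $g=r^\star-r$ and $G=J(\pi_{\rm tar})-J(\widehat\pi)$.

As in Step 3, $\widehat W_r(J(\pi_{\rm tar};r))\le\widehat W_{r^\star}(J(\widehat\pi))$. All sigmoid arguments in this inequality lie in $[-R,R]$. The mean value theorem therefore gives weights $\theta(\tau')\in[1/\kappa,1/4]$ with

$$\mathbb E_{\widehat\mu_1}\big[\theta\,(G-\mathbb E_{d^{\pi_{\rm tar}}}g+g)\big]\le0.$$

Rearranging,

$$G\le(\mathbb E_{d^{\pi_{\rm tar}}}g-\mathbb E_{\mu_1}g)+(\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g)+\frac{\mathbb E_{\widehat\mu_1}[\theta\,(\mathbb E_{\mu_0}g-g)]}{\mathbb E_{\widehat\mu_1}\theta}.$$

Lemma 1(d) gives $|g(\tau)-g(\tau')|\le\sqrt\kappa\,\ell_r(\tau,\tau')$. So the first two terms sum to at most $(C_r+1)\sqrt\kappa\,\|\ell_r\|_{\mu_0\otimes\mu_1}$.

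Under $\widehat\mu_1$ we have $\mathbb E\theta^2\le\frac14\mathbb E\theta\le\frac\kappa4(\mathbb E\theta)^2$. By the Cauchy–Schwarz and Jensen inequalities, the third term is at most $\frac\kappa2\|\ell_r\|_{\mu_0\otimes\widehat\mu_1}$. Both norms are $O(\sqrt{\zeta/N})$. ∎

## Appendix C. Proofs of Lower Bounds

### C.1 Proof of Proposition 3

Take $H=1$, one state, and actions $(a,b,\bot)$. Let $\mu_0=\mu_1$ be uniform on $\{a,\bot\}$. The class consists of

$$r^\star=(R,\ R-1,\ 0),\qquad r'=(R-4,\ R-3,\ 0).$$

The optimal policy plays $a$. It is $(2,2)$-covered and has spread zero.

With probability at least $1-Ne^{-R}\ge0.98$, action $a$ wins all its comparisons with $\bot$. On this event, $0\le\mathcal L(r^\star)-\mathcal L(r')\le Ne^{4-R}\le\zeta'$. Both rewards are then in the confidence set.

FREEHAND maximizes the smaller of the two expected centered rewards, and

$$r^\star-\mathbb E_{\mu_1}r^\star=\big(\tfrac R2,\ \tfrac R2-1,\ -\tfrac R2\big),\qquad r'-\mathbb E_{\mu_1}r'=\big(\tfrac R2-2,\ \tfrac R2-1,\ 2-\tfrac R2\big).$$

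Playing $b$ scores $R/2-1$ under both rewards. Every other policy scores strictly less under $r'$. So FREEHAND returns $b$, whose suboptimality is $1$. ∎

### C.2 Proof of Theorem 2

We use Assouad's method. Put $x=C_0Kk/N\le1$ and $L=\log(\kappa/K)$. Since $K\ge4$ and $\kappa\le4e^R$, we have $L\le R$. Among the two choices

$$(\eta,\Delta)=(1,\sqrt x/16)\qquad\text{and}\qquad(\eta,\Delta)=(x/256,L),$$

take the one with the larger product. With $\bar\Delta=\min\{\Delta,1\}$, we then have

$$\eta\Delta\gtrsim\sqrt x+xL,\qquad\eta\bar\Delta^2\le x/256,\qquad0<\Delta\le\min\{R,1+L\}.$$

*Construction.* State $0$ has probability $1-\eta$, and each of the states $1,\dots,k$ has probability $\eta/k$. The actions are $+1,-1,\bot$. In every state, $\mu_j$ plays each of $\pm1$ with probability $1/C_j$ and plays $\bot$ otherwise. For $v\in\{\pm1\}^k$ and $1\le i\le k$, set

$$r_v(s,\bot)=0,\qquad r_v(0,\pm1)=r_v(i,v_i)=R,\qquad r_v(i,-v_i)=R-\Delta.$$

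A deterministic optimal policy always earns $R$ and is $(C_0,C_1)$-covered.

*Information about one coordinate.* Flipping $v_i$ changes the label distribution only for pairs that contain $(i,+1)$ or $(i,-1)$. These pairs are of two kinds. The following probability bounds hold for both independent and shared initial states.

1. Neither action is $\bot$. This has probability at most $8\eta/(kC_0C_1)$. The reward difference moves by at most $2\Delta$, and $\phi'\le1/2$. So the two label distributions have $\varrho^2\le\min\{\Delta^2,10\}\le10\bar\Delta^2$.
2. The other action is $\bot$. This has probability at most $4\eta/(kC_0)$. Here $\varrho\le\int_{R-\Delta}^Re^{-t/2}dt\le2\bar\Delta e^{(\Delta-R)/2}$. Since $e^{\Delta-R}\le4e/K$, we get $\varrho^2\le16e\bar\Delta^2/K$.

By Lemma 1(e), the squared Hellinger distance for one sample is at most

$$\frac{80+64e}8\cdot\frac{\eta\bar\Delta^2}{kC_0K}\le\frac1{8N}.$$

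Squared Hellinger distance is subadditive over independent samples, and $\operatorname{TV}\le\sqrt{2\operatorname{Hel}^2}$. The distributions of the two datasets are therefore within total variation $1/2$.

*Conclusion.* If $v$ and $v'$ differ only in coordinate $i$, it follows that

$$\mathbb E_v\,\widehat\pi(v_i\mid i)+\mathbb E_{v'}\,\widehat\pi(v'_i\mid i)\le3/2.$$

Let $Z=\frac1k\sum_i(1-\widehat\pi(v_i\mid i))\in[0,1]$. Averaging over $i$ and $v$ shows that $\mathbb E_vZ\ge1/4$ for some $v$. For that $v$, we have $\mathbb P_v(Z\ge1/8)\ge1/7$. The suboptimality is at least $\eta\Delta Z$, which proves the theorem. ∎

### C.3 Proof of Proposition 4

Put $\gamma=1/(2(D-1))$. From a fixed initial state, action $a$ leads to a high state with probability $1/2$, and action $b$ leads there with probability $1/2+\gamma$. Otherwise the process moves to a low state. The second action has no effect.

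The reward is $G\in\{D,D-2\}$ if the high state is reached. At the low state, it is $1$ after $a$ and $0$ after $b$. The behavior policy is uniform. For each $G$, the optimal policy that is uniform at the second step is $(2,2)$-covered and has spread at most $D$.

We have $J(b)-J(a)=\gamma G-1/2$. This equals $\gamma$ for $G=D$ and $-\gamma$ for $G=D-2$.

The two models differ only on comparisons between a high and a low trajectory. Under either model, the low trajectory wins with probability at most $e^{3-D}$. So the datasets are within total variation $Ne^{3-D}\le1/2$, and

$$\mathbb P_{G=D}\big(\widehat\pi(b)\le\tfrac12\big)+\mathbb P_{G=D-2}\big(\widehat\pi(b)>\tfrac12\big)\ge\tfrac12.$$

Each of these events forces suboptimality at least $\gamma/2>1/(4D)$ in the corresponding model. ∎

## Appendix D. Proof of Theorem 4

Write $\ell=\ell_{\widehat r}$ and $g=r^\star-\widehat r$. We work on the event of Lemma 3, with $Q$ the distribution of pairs in the sampling model under consideration.

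**Step 1: Reduction to misordered pairs.** Fix an initial state $s$. Let $p$, $q$ and $\mu_s$ be the conditional trajectory distributions of the target, the learned policy and the behavior policy. On the support of $\mu_s$, put $\alpha=q/(2C\mu_s)\in[0,1]$. Since $p\le C\mu_s$, we have $\alpha p\le q/2$. Hence $w=1-\sum_\tau\alpha(\tau)p(\tau)$ lies in $[1/2,1]$. The distributions

$$p'=\frac{(1-\alpha)p}w,\qquad q'=\frac{q-\alpha p}w$$

satisfy $p-q=w(p'-q')$, $p'\le2C\mu_s$ and $q'\le4C\mu_s$.

Draw $(\tau,\tau')\sim p'\otimes q'$. Then $q(\tau)<2C\mu_s(\tau)$ and $q(\tau')>0$. It follows that $\widehat r(\tau)\le\widehat r(\tau')$, because otherwise moving mass from $\tau'$ to $\tau$ would improve $q$. With $z=\max\{r^\star(\tau)-r^\star(\tau'),0\}$, we have

$$\mathbb E_pr^\star-\mathbb E_qr^\star\le\mathbb E_{p'\otimes q'}\,z.\tag{8}$$

**Step 2: Shared prompts.** Put $K=\min\{C,\kappa\}$, $L=\log(\kappa/K)$, $h(\tau)=\|\ell(\tau,\cdot)\|_{\mu_s}$ and $\beta_s=\|\ell\|_{\mu_s\otimes\mu_s}$. The bounds on $p'$ and $q'$ give

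$$\mathbb E[h(\tau)+h(\tau')]\le4\sqrt C\,\beta_s,\qquad\mathbb E\,\ell(\tau,\tau')^2\le8C^2\beta_s^2.\tag{9}$$

Since $\widehat r(\tau)\le\widehat r(\tau')$, we have $z\le|g(\tau)-g(\tau')|$. Lemma 2 yields

$$z\le4L+4\sqrt K\,(h(\tau)+h(\tau')).\tag{10}$$

If $C\ge\kappa$, then $L=0$, and (9) and (10) give $\mathbb Ez\le16\sqrt{CK}\,\beta_s$.

If $C<\kappa$, then $K=C$. The ordering under $\widehat r$ and Lemma 1(b) give $\ell(\tau,\tau')\ge\varrho(0,z)\ge\frac38\min\{z,1\}$. When $z\le1$, this bounds $z$ directly. When $z>1$, it shows $\ell(\tau,\tau')\ge3/8$, and we use (10). Thus

$$z\le\tfrac83\,\ell(\tau,\tau')+\tfrac{256}9L\,\ell(\tau,\tau')^2+4\sqrt K\,(h(\tau)+h(\tau')).$$

In both cases, (9) implies $\mathbb Ez\lesssim\sqrt{CK}\,\beta_s+LCK\beta_s^2$. Average (8) over $s$ and use $\mathbb E_s\beta_s^2\le40\zeta/N$. This proves part 1.

**Step 3: Independent prompts.** Now put

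$$h(\tau)=\|\ell(\tau,\cdot)\|_\mu,\qquad I(\tau)=\mathbb E_{\tau''\sim\mu}\,\sigma'(r^\star(\tau)-r^\star(\tau'')).$$

Since $\phi$ is increasing and $\widehat r(\tau)\le\widehat r(\tau')$, every $\tau''$ satisfies

$$\phi(r^\star(\tau)-r^\star(\tau''))-\phi(r^\star(\tau')-r^\star(\tau''))\le\ell(\tau,\tau'')+\ell(\tau',\tau'').$$

When $z>0$, apply Lemma 1(b) to the left side and take $L_2(\mu)$ norms in $\tau''$. This gives

$$z\le R\min\{z,1\}\le\frac{4R}3\cdot\frac{h(\tau)+h(\tau')}{\sqrt{I(\tau)}},\tag{11}$$

which also holds when $z=0$.

Partition $[0,R]$ into $\lceil R\rceil$ intervals of length at most one. If $r^\star(\tau)$ lies in the interval $A$, then $I(\tau)\ge\sigma'(1)\,\mu(r^\star\in A)$. Summing over the intervals gives $\mathbb E_\mu[1/I]\le\lceil R\rceil/\sigma'(1)$.

After averaging over $s$, the marginal distributions of $\tau$ and $\tau'$ are at most $2C\mu$ and $4C\mu$. By (8), (11) and the Cauchy–Schwarz inequality,

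$$J(\pi_{\rm tar})-J(\widehat\pi)\lesssim R\cdot\sqrt{CR}\cdot\sqrt C\,\|\ell\|_{\mu\otimes\mu}\lesssim R^{3/2}C\sqrt{\zeta/N}.$$

This proves part 2. ∎
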